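\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,bm,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bdelta}{{\bm\delta}}
\newcommand{\bgamma}{{\bm\gamma}}
\newcommand{\trans}{^{\rm T}}
\newcommand{\op}{_{\rm op}}
\newcommand{\RSS}{\mathrm{SS}}

\begin{document}

\begin{frontmatter}

\title{Standardization lets the left Gram matrix detect every difference in marginal distributions}
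\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When $P$ features on $N$ objects ($P\gg N$) are stored in a matrix $\bX$, the mean of the left Gram matrix $\bX\bX\trans/P$ separates only those clusters that differ in mean or in total variance. In practice the columns of $\bX$ are standardized first. We show that after this step the expected Gram matrix separates two clusters if and only if their marginal distributions differ. No moments are needed, and two objects per cluster suffice. For fixed $N$, a rule without tuning parameters therefore recovers the clusters and their number as $P\to\infty$, including cases where every procedure based on the unstandardized Gram matrix fails. We also determine the cost of a large $N$. In a balanced design where two clusters first differ in moment $2q$ or $2q+1$, least squares clustering of the rows has a sharp threshold, an explicit multiple of $N^{4q-1}\log N$ features.
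\end{abstract}

\begin{keyword}
Clustering \sep Gram Matrix \sep Standardization \sep Exact Recovery
\end{keyword}

\end{frontmatter}

\section{Introduction}

Inner products and Euclidean distances concentrate in high dimensions, and their limits depend only on cluster means and total variances \cite{hall}. The theory of clustering with few objects and many features rests on this fact. Terada \cite{terada} proved that the rows of the Gram matrix recover clusters with different means. Rahman, Johnson and Subba Rao \cite{rjs} rearranged the matrix so that its diagonal, which carries the total variances, is also used. Sarkar and Ghosh \cite{sg} showed that their Euclidean dissimilarity detects nothing further, and Zhu and Shao \cite{zs} reached a similar conclusion for two-sample tests. To detect other differences between marginal distributions, both papers turn to non-Euclidean distances.

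The algorithm of \cite{rjs}, however, begins by standardizing each feature, and so do the simulations in \cite{terada}. Both analyses treat the rows as independent, which is true only before standardization. When $N$ is fixed, this discrepancy does not fade as $P$ grows. In this article we ask which clusters are separated by the matrix that is actually computed.

The answer is all clusters whose one-dimensional marginals differ (Theorem \ref{th:id}). Ordinary inner products thus detect the same differences as the non-Euclidean distances of \cite{sg}, and they do so whatever the units of the features. We use this to characterize the separability condition assumed in \cite{rjs} and to recover the clusters exactly. We then find how many features are required when $N$ is large.

The closest work we know concerns other consequences of standardization. Zhou and Yin \cite{zy} study its effect on spectral fluctuations when $N$ and $P$ are proportional. Feng and Sun \cite{fs} test equality of means with the four-point product that appears in (\ref{eq:D}) below, but leave the four points out of the variance estimate. This removes the effect studied here.

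\section{Notation and framework}\label{sec:notation}

Matrices and vectors are set in bold, and $\one$ is a vector of ones. The Euclidean, maximum and operator norms are $\|\cdot\|_2$, $\|\cdot\|_\infty$ and $\|\cdot\|\op$. There are $N\ge4$ objects and $K_0$ clusters. We condition on the cluster identifiers $\bdelta=(\delta_1,\ldots,\delta_N)$ and suppose that cluster $a$ has $n_a\ge2$ members. The rows of the $N\times P$ matrix $\bX=(x_{i,p})$ are independent, and the law of row $i$ depends only on $\delta_i$. The law of feature $p$ in cluster $a$ is $F_{a,p}$.

Let $\bar x_p$ be the mean of column $p$ and let $S_p^2=\sum_i(x_{i,p}-\bar x_p)^2$. The standardized Gram matrix $\bG=(g_{i,j})$ is defined by
\[
z_{i,p}=\frac{\sqrt N\,(x_{i,p}-\bar x_p)}{S_p},\qquad g_{i,j}=\frac1P\sum_{p=1}^P z_{i,p}z_{j,p},
\]
with $z_{i,p}=0$ if $S_p=0$. Following \cite{rjs}, $\bM$ is the $N\times(N+1)$ matrix with entries
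\[
m_{i,j}=g_{i,j}\quad(j\le N,\ j\ne i),\qquad m_{i,N+1}=g_{i,i},\qquad m_{i,i}=\frac1{N-1}\sum_{j\ne i}g_{i,j}.
\]
For a candidate partition $\bgamma$, the matrix $\bM^{\bgamma}$ is the same, except that $m_{i,i}$ averages only over the other members of the group of $i$ (it is $0$ if there are none). We write $\RSS(\bM,\bgamma)$ for the sum of squared distances from the rows of $\bM$ to their group means.

Objects in one cluster remain exchangeable after standardization. We may therefore write $\Ex g_{i,j}=\theta_{\delta_i,\delta_j}$ for $i\ne j$, and $\Ex g_{i,i}=\theta_{\delta_i}$. A row of $\bM^{\bdelta}$ from cluster $a$ has mean $\btheta_a=(\theta_{a,\delta_1},\ldots,\theta_{a,\delta_N},\theta_a)$. The separability condition of \cite{rjs} asks that $\|\btheta_a-\btheta_b\|_2$ stay away from zero for $a\ne b$. We study it through the \emph{gap}
\[
\Delta_{a,b}=\theta_{a,a}+\theta_{b,b}-2\theta_{a,b}.
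\]
Because $n_a,n_b\ge2$,
\begin{equation}\label{eq:sep}
\|\btheta_a-\btheta_b\|_2^2\ge2(\theta_{a,a}-\theta_{a,b})^2+2(\theta_{b,b}-\theta_{a,b})^2\ge\Delta_{a,b}^2 .
\end{equation}
Without standardization, the gap would be the squared distance between the two cluster means, divided by $P$. All proofs are in the appendices.

\section{Clustering with the standardized Gram matrix}

\subsection{An example with four objects}

Take the clusters $\{1,2\}$ and $\{3,4\}$, with $P$ even. In odd features, objects 1 and 2 receive independent random signs and objects 3 and 4 receive $0$. In even features the roles are reversed. The clusters have equal means and equal total variances. A standardized odd column is $\pm(1,1,-1,-1)$ or $\pm(\sqrt2,-\sqrt2,0,0)$, each with probability $1/2$. Hence
\[
\Ex\,\frac{\bX\bX\trans}{P}=\frac12\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&0&1&0\\0&0&0&1\end{bmatrix},
\qquad
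\Ex\bG=\frac12\begin{bmatrix}2&0&-1&-1\\0&2&-1&-1\\-1&-1&2&0\\-1&-1&0&2\end{bmatrix}.
\]
Standardization has raised the gap from $0$ to $1$. One might expect other pairs of laws to give a negative gap, so that features could cancel one another. This never happens.

\subsection{An identity for the gap}

Consider a single feature, with laws $F_1,\ldots,F_{K_0}$, and drop the index $p$. Choose distinct objects $i,j$ in cluster $a$ and $k,l$ in cluster $b\neq a$, and put
\begin{equation}\label{eq:D}
D_{a,b}=\Ex\{(z_i-z_k)(z_j-z_l)\}=N\,\Ex\,\frac{(x_i-x_k)(x_j-x_l)}{S^2},
\end{equation}
where $0/0=0$. The gap $\Delta_{a,b}$ is the average of $D_{a,b}$ over the $P$ features. For $t>0$ and real $y$, define
\[
\varphi_a(t,y)=\int e^{-t(x-y)^2}dF_a(x),\qquad
\mu_a(t,y)=\frac1{\varphi_a(t,y)}\int x\,e^{-t(x-y)^2}dF_a(x).
\]

\begin{theorem}\label{th:id}
For arbitrary probability laws $F_1,\ldots,F_{K_0}$ on the real line,
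\begin{equation}\label{eq:id}
D_{a,b}=\frac{N^{3/2}}{\sqrt\pi}\int_0^\infty\!\!\int_{-\infty}^\infty\{\mu_a(t,y)-\mu_b(t,y)\}^2\prod_{c=1}^{K_0}\varphi_c(t,y)^{n_c}\,\sqrt t\;dy\,dt .
\end{equation}
Thus $D_{a,b}\ge0$, and equality holds if and only if $F_a=F_b$. Consequently, for every $P$ and under any dependence between features, $\btheta_a=\btheta_b$ if and only if $F_{a,p}=F_{b,p}$ for all $p$.
\end{theorem}

The function $\mu_a$ is the posterior mean of a draw from $F_a$ observed in Gaussian noise of variance $1/(2t)$. By Tweedie's formula \cite{efron}, $2t(\mu_a-\mu_b)$ is a difference of score functions. So (\ref{eq:id}) is a weighted Fisher divergence between Gaussian smoothings of the two laws, integrated over all bandwidths. Verd\'u \cite{verdu} represents relative entropy by a similar integral with another weight. Our proof starts from a Laplace transform device that is standard for self-normalized sums \cite{ggm}.

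The centering cancels in (\ref{eq:D}), so the theorem also covers the median centering used for the gene expression data in \cite{rjs}. The condition $n_a\ge2$ cannot be dropped: a uniformly distributed singleton among normal objects can leave no trace in $\Ex\bG$ (see \ref{app:id}).

\subsection{The separability condition}

A bound that is uniform in $P$ requires that the laws of the features do not escape to infinity.

\begin{assumption}\label{as:tight}
After an affine change of units in each feature, all the laws $F_{a,p}$ lie in a weakly compact set $\mathcal K$ that does not depend on $P$.
\end{assumption}

A change of units does not alter $\bG$. The assumption holds if only finitely many laws occur, or if $\Ex\log(1+|x_{i,p}|)$ is bounded. In these units, let $\nu_{a,b}(\epsilon)$ be the number of features $p\le P$ for which the L\'evy distance between $F_{a,p}$ and $F_{b,p}$ is at least $\epsilon$.

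\begin{theorem}\label{th:sep}
Fix $N$ and $\bdelta$, and suppose Assumption \ref{as:tight} holds.
\begin{enumerate}
\item[(i)] For each $\epsilon>0$ there is a $c>0$, independent of $P$, such that
\[
\|\btheta_a-\btheta_b\|_2\ge\Delta_{a,b}\ge c\,\nu_{a,b}(\epsilon)/P .
\]
\item[(ii)] If the laws in $\mathcal K$ have no atoms, then $\liminf_{P}\|\btheta_a-\btheta_b\|_2>0$ if and only if $\liminf_P\nu_{a,b}(\epsilon)/P>0$ for some $\epsilon>0$.
\end{enumerate}
\end{theorem}

\subsection{Clustering strategy}

The likelihood in \cite{rjs} has a separate covariance matrix for each cluster and is maximized by EM. We analyze a simpler version, which is possible because standardization fixes the scale of $\bG$. Its second step is a variant of the distance vector method \cite{terada}.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Standardize the columns of $\bX$ and compute $\bG$.
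\item Apply single linkage to $\xi_{i,j}=\max_{k\ne i,j}|g_{i,k}-g_{j,k}|$. Let $\bgamma_K$ be the resulting partition into $K$ groups, for $K=1,\ldots,N$.
\item Return the $\bgamma_K$ that minimizes $P\cdot\RSS(\bM^{\bgamma_K},\bgamma_K)+K(N+1)\log P$.
\end{enumerate}

\section{Recovery of the clusters}

\subsection{A fixed number of objects}

Let $\alpha_{p,p'}$ be the largest, over $i$, of the strong mixing coefficients between $x_{i,p}$ and $x_{i,p'}$.

\begin{assumption}\label{as:mix}
As $P\to\infty$, $\sum_{p,p'\le P}\alpha_{p,p'}=O(P)$.
\end{assumption}

\begin{theorem}\label{th:cons}
Fix $N$ and $\bdelta$, and suppose Assumptions \ref{as:tight} and \ref{as:mix} hold. If, for some $\epsilon>0$, $\nu_{a,b}(\epsilon)/\sqrt{P\log P}\to\infty$ for all $a\ne b$, then Algorithm 1 returns the true partition with probability tending to one.
\end{theorem}

Suppose, for example, that the features of an object in cluster $a$ are independent draws from $F_a$. Then the theorem requires only that $F_1,\ldots,F_{K_0}$ be distinct, which any method requires. The next result shows that this success is due to standardization.

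\begin{theorem}\label{th:raw}
In this example, let $F_1,\ldots,F_{K_0}$ have densities, mean $0$, variance $1$ and a common finite fourth moment. For fixed $N$, the total variation distance between the laws of $\bX\bX\trans$ under any two vectors of cluster identifiers tends to $0$ as $P\to\infty$.
\end{theorem}

For such laws, no procedure based on unstandardized inner products or Euclidean distances does better in the limit than guessing.

\subsection{A growing number of objects}

The sample mean and variance stabilize as $N$ grows, so a gap that is due to standardization must shrink. In this subsection there are two clusters of size $N/2$. We fix laws $F_1$ and $F_2$, in units for which $(F_1+F_2)/2$ has mean $0$ and variance $1$, and set $d_j=\int x^j\,d(F_1-F_2)$.

\begin{theorem}\label{th:gap}
Let $q\ge1$. Suppose $F_1$ and $F_2$ have finite moments of order $2q+1$, and $d_j=0$ for $j<2q$. Then
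\[
\lim_{N\to\infty}N^{2q}D_{1,2}=c_q,\qquad c_q=\binom{2q}{q}\left(q\,d_{2q}^2+d_{2q+1}^2\right).
\]
\end{theorem}

Moments thus enter in pairs. Variance and skewness appear together at order $N^{-2}$, the fourth and fifth moments at order $N^{-4}$, and so on.

To isolate the gap we use a \emph{crossed design}. Here $P$ is even and all entries of $\bX$ are independent. Clusters 1 and 2 have laws $F_1$ and $F_2$ in odd features, and $F_2$ and $F_1$ in even features. The diagonal of $\bG$ then has the same mean in both clusters. Let $\bH={\bf I}-\one\one\trans/N$.

\begin{theorem}\label{th:thr}
In the crossed design, suppose $F_1$ and $F_2$ have moments of all orders and satisfy the conditions of Theorem \ref{th:gap} with $c_q>0$. Let $N\to\infty$ and $P/P^*\to\rho\in(0,\infty]$, where
\[
P^*=\frac{32}{c_q^2}\,N^{4q-1}\log N .
\]
Then the following statements hold with probability tending to one.
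\begin{enumerate}
\item[(i)] If $\rho>1$, the true partition is the only minimizer of $\RSS(\bM,\bgamma)$ over partitions into two groups. It is found by starting from the signs of a leading eigenvector of $\bH\bM\bM\trans\bH$ and making $\lceil\log_2N\rceil$ updates $\bgamma\leftarrow\mathrm{sign}(\bH\bM\bM\trans\bH\bgamma)$.
\item[(ii)] If $\rho<1$, moving some single object to the wrong cluster lowers $\RSS(\bM,\bgamma)$ below its value at the true partition.
\end{enumerate}
\end{theorem}

Sharp thresholds for the Gram matrix with its diagonal deleted are known for Gaussian clusters with different means \cite{ndaoud,afw}, and the sign iteration is borrowed from \cite{ndaoud}. In Theorem \ref{th:thr} the means coincide, and the gap comes entirely from the dependence that standardization creates between objects.

\section{Application to benchmark examples}

Examples 7 and 8 of \cite{sg} are benchmarks on which Euclidean methods fail. The first has four centered normal populations whose variances, $1$ and $9$, are arranged in different patterns. The second compares $\mathcal N(0,3)$ features with $t_3$ features. In both, the features are independent, finitely many laws occur, and any two populations differ in a positive fraction of the features. By Theorem \ref{th:cons}, Algorithm 1 solves both as $P\to\infty$.

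For a third example, let $E$ be a standard exponential variable and compare features distributed as $E-1$ with features distributed as $1-E$. Theorems \ref{th:cons} and \ref{th:raw} both apply. In the limit, the standardized matrix determines the clusters and the unstandardized one carries no information about them. Changing the sign of a column leaves $\bG$ unchanged, so this example is also equivalent to a crossed design. Table \ref{tab} lists its threshold and two others.

\begin{table}[ht]
\centering
\caption{Asymptotic thresholds from Theorem \ref{th:thr}.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Laws (before rescaling) & $q$ & $c_q$ & $P^*$\\ \hline
$\mathcal N(0,1)$ and $\mathcal N(0,9)$ & 1 & $128/25$ & $(625/512)\,N^3\log N$\\
$E-1$ and $1-E$ & 1 & $32$ & $(1/32)\,N^3\log N$\\
$\mathcal N(0,1)$ and a random sign & 2 & $48$ & $(1/72)\,N^7\log N$\\ \hline
\end{tabular}
\end{table}

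\section{Discussion}

Standardization turns clustering on the left Gram matrix into a nonparametric comparison of marginal distributions. This widens the scope of the method, and it also affects interpretation. In a small study, groups found from $\bG$ need not differ in the mean or the variance of any feature. The effect weakens quickly with $N$, so for large samples a distance designed to detect shape, as in \cite{sg}, remains the natural choice.

Two questions are left open. Theorem \ref{th:thr}(ii) concerns least squares clustering of the rows of $\bM$, and we have not proved a lower bound for all functions of $\bG$. Also, outside the crossed design the last column of $\bM$ can carry a signal of its own, which may change the threshold.

\appendix

\section{Proofs of Theorems \ref{th:id} and \ref{th:sep}}\label{app:id}

\noindent\textbf{Proof of Theorem \ref{th:id}.}
Since $\sum_h(x_h-y)^2=S^2+N(\bar x-y)^2$, integration over $y$ and then $t$ gives, for $S>0$,
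\[
\frac1{S^2}=\int_0^\infty\!\!\int_{-\infty}^\infty\sqrt{\frac{Nt}{\pi}}\;\prod_{h=1}^Ne^{-t(x_h-y)^2}\,dy\,dt .
\]
We substitute this into (\ref{eq:D}). The numerator there satisfies
\[
|(x_i-x_k)(x_j-x_l)|\le\tfrac12(x_i-x_k)^2+\tfrac12(x_j-x_l)^2\le S^2 .
\]
Hence the event $S=0$ contributes nothing, and Fubini's theorem applies. For fixed $(t,y)$ the expectation factorizes by independence. Each of the pairs $(i,k)$ and $(j,l)$ contributes
\begin{equation}\label{eq:pair}
\Ex\left\{(x_i-x_k)\,e^{-t(x_i-y)^2-t(x_k-y)^2}\right\}=\varphi_a\varphi_b\,(\mu_a-\mu_b),
\end{equation}
and every other object $h$ contributes $\varphi_{\delta_h}$. This proves (\ref{eq:id}).

Clearly $F_a=F_b$ implies $D_{a,b}=0$. Conversely, let $D_{a,b}=0$. The integrand in (\ref{eq:id}) is continuous and each $\varphi_c$ is positive, so $\mu_a=\mu_b$ everywhere. Differentiation gives $\partial_y\log\varphi_a=2t(\mu_a-y)$. The ratio $\varphi_a(1,y)/\varphi_b(1,y)$ is therefore constant in $y$. The constant is $1$, because both functions have integral $\sqrt\pi$. Thus $F_a$ and $F_b$ have the same convolution with a normal law. A normal characteristic function has no zeros, so $F_a=F_b$.

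If $F_{a,p}\ne F_{b,p}$ for some $p$, then $\Delta_{a,b}$ is an average of nonnegative terms that are not all zero, and (\ref{eq:sep}) gives $\btheta_a\ne\btheta_b$. Otherwise the objects of the two clusters are exchangeable within each column, and $\btheta_a=\btheta_b$. \hfill$\Box$

\medskip
\noindent\textbf{A singleton can be invisible.}
Let $x_1,\ldots,x_{N-1}$ be standard normal, with sample mean $\tilde x$ and centered sum of squares $Q$. Let $x_N$ be uniform on $[-c,c]$. Then
\[
z_N^2=\frac{(N-1)R}{Q+R},\qquad R=\frac{N-1}N(x_N-\tilde x)^2,
\]
and $R$ is independent of $Q$. A standard normal $x_N$ would give $R\sim\chi_1^2$ and $\Ex z_N^2=1$. At $c=0$ we have $R\sim\chi_1^2/N$, so $\Ex z_N^2<1$. As $c\to\infty$, $\Ex z_N^2\to N-1$. By continuity, $\Ex z_N^2=1$ for some $c>0$. For this $c$, exchangeability of the first $N-1$ objects and the relations $\sum_i z_i^2=N$ and $\sum_i z_i=0$ give $\Ex z_i^2=1$ and $\Ex z_iz_j=-1/(N-1)$ for all $i\ne j$. These are the values for a single cluster.

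\medskip
\noindent\textbf{Proof of Theorem \ref{th:sep}.}
(i) For fixed $(t,y)$, the functions $e^{-t(x-y)^2}$ and $xe^{-t(x-y)^2}$ are bounded and continuous in $x$. So the integrand of (\ref{eq:id}) is weakly continuous in $(F_1,\ldots,F_{K_0})$, and $D_{a,b}$ is lower semicontinuous by Fatou's lemma. The subset of $\mathcal K^{K_0}$ on which $F_a$ and $F_b$ are at L\'evy distance at least $\epsilon$ is compact. On it $D_{a,b}$ is positive, and hence bounded below by some $c>0$. The remaining features contribute nonnegative terms to $\Delta_{a,b}$. Now apply (\ref{eq:sep}).

(ii) Sufficiency follows from (i). For necessity, note that $z_iz_j$ is a bounded function of the column and is continuous outside $\{S=0\}$, a null set for laws without atoms. The contribution of one feature to $\btheta_a-\btheta_b$ is therefore uniformly continuous on $\mathcal K^{K_0}$. It vanishes when $F_a=F_b$. It follows that
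\[
\|\btheta_a-\btheta_b\|_2\le\omega(\epsilon)+C\,\nu_{a,b}(\epsilon)/P,
\]
where $\omega$ and $C$ do not depend on $P$, and $\omega(\epsilon)\to0$ as $\epsilon\to0$. Take the lower limit in $P$ and then let $\epsilon\to0$. \hfill$\Box$

\section{Proofs of Theorems \ref{th:cons} and \ref{th:raw}}

\noindent\textbf{Proof of Theorem \ref{th:cons}.}
Strong mixing coefficients are subadditive over independent pairs of $\sigma$-fields \cite[Theorem 5.1]{bradley}. The coefficient between columns $p$ and $p'$ is therefore at most $N\alpha_{p,p'}$. Variables bounded by $B$ with mixing coefficient $\alpha$ have covariance at most $4B^2\alpha$. Since $|z_{i,p}z_{j,p}|\le N$, Assumption \ref{as:mix} gives
\[
e_P:=\max_{i,j}|g_{i,j}-\Ex g_{i,j}|=O_p(P^{-1/2}).
\]
Comparing the rows of $\bM^{\bdelta}$ with their expectations, we obtain
\[
P\cdot\RSS(\bM^{\bdelta},\bdelta)\le PN(N+1)e_P^2=O_p(1).
\]
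A partition with more than $K_0$ groups pays an extra penalty of at least $(N+1)\log P$. With probability tending to one, it therefore has a larger criterion than $\bdelta$. This settles the case $K_0=1$.

For $K_0\ge2$, let $\Delta=\min_{a\ne b}\Delta_{a,b}$. Theorem \ref{th:sep}(i) gives $P\Delta^2/\log P\to\infty$, so we may work on the event $e_P<\Delta/8$. If $\delta_i=\delta_j$, then $\xi_{i,j}\le2e_P<\Delta/4$. If $\delta_i\ne\delta_j$, take another member $k$ of the cluster of $i$ and another member $l$ of the cluster of $j$. Then
\[
\Ex(g_{i,k}-g_{j,k})+\Ex(g_{j,l}-g_{i,l})=\Delta_{\delta_i,\delta_j},
\]
so $\xi_{i,j}\ge\Delta/2-2e_P>\Delta/4$. Hence $\bgamma_{K_0}$ is the true partition. For $K<K_0$, some group of $\bgamma_K$ contains objects $i,j$ from different clusters. Thus
\[
P\cdot\RSS(\bM^{\bgamma_K},\bgamma_K)\ge P\xi_{i,j}^2/2\ge P\Delta^2/32,
\]
which is of larger order than the saving of $O(\log P)$ in the penalty. \hfill$\Box$

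\medskip
\noindent\textbf{Proof of Theorem \ref{th:raw}.}
The matrix $\bX\bX\trans$ is a sum of $P$ independent copies of $\bx\bx\trans$, where $\bx$ is a column of $\bX$. For every $\bdelta$, $\bx\bx\trans$ has mean ${\bf I}$ and its entries $x_ix_j$, $i\le j$, are uncorrelated. Their variances are $1$ for $i<j$ and $\Ex x_1^4-1>0$ for $i=j$. The sum of $N$ copies has a density on the symmetric matrices, because ${\bf B}\mapsto{\bf B}{\bf B}\trans$ is a submersion at every invertible $N\times N$ matrix.

We now use Prokhorov's theorem (see \cite{bc}): for independent, identically distributed vectors with nonsingular covariance, the central limit theorem holds in total variation if some partial sum has a density. Thus $P^{-1/2}(\bX\bX\trans-P{\bf I})$ converges in total variation to a normal law that does not depend on $\bdelta$. \hfill$\Box$

\section{Proof of Theorem \ref{th:gap}}

In (\ref{eq:id}) put $t=r^2/N$ and $y=h/r$, so that $t(x-y)^2=(rx-h)^2/N$. Let $x\sim F_1$ and $x'\sim F_2$ be independent, and let $Q=(rx-h)^2+(rx'-h)^2$. Using (\ref{eq:pair}),
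\begin{equation}\label{eq:resc}
D_{1,2}=\frac2{\sqrt\pi}\int_0^\infty\!\!\int_{-\infty}^\infty B_N^2\,\Pi_N\,r\,dh\,dr,
\end{equation}
where $B_N=\Ex\{(x-x')e^{-Q/N}\}$ and $\Pi_N=(\varphi_1\varphi_2)^{N/2-2}$.

We first find the pointwise limit. Since $N(1-\varphi_a)\to\int(rx-h)^2dF_a(x)$, our choice of units gives $\Pi_N\to e^{-r^2-h^2}$. The polynomial $(x-x')Q^j$ is antisymmetric in $(x,x')$. It is therefore a linear combination of the terms $x^kx'^{\,l}-x^lx'^{\,k}$ with $k>l$ and $k+l\le2j+1$. Such a term has mean zero if $k<2q$. Hence $\Ex\{(x-x')Q^j\}=0$ for $j<q$.

For $j=q$, only $(k,l)=(2q+1,0)$, $(2q,0)$ and $(2q,1)$ remain. The last of these has mean zero because $\Ex x=\Ex x'=0$. The other two coefficients can be read off by setting $x'=0$, which leaves $x(r^2x^2-2rhx+2h^2)^q$. Thus
\[
\Ex\{(x-x')Q^q\}=r^{2q}d_{2q+1}-2q\,r^{2q-1}h\,d_{2q}=:B(r,h).
\]
For $v\ge0$, Taylor's theorem gives $|e^{-v}-\sum_{j<q}(-v)^j/j!|\le v^q/q!$. From this bound and dominated convergence,
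\begin{equation}\label{eq:BN}
|N^qB_N|\le\frac{\Ex(|x-x'|Q^q)}{q!}\le C(r^2+h^2)^q,\qquad N^qB_N\to\frac{(-1)^q}{q!}B(r,h).
\end{equation}

We next justify passing to the limit in (\ref{eq:resc}). At least one of the laws, say $F_1$, is not a point mass. The continuous function $\Ex\min\{(rx-h)^2,1\}$ then has a positive minimum $2c$ on the circle $r^2+h^2=1$. Because $1-e^{-v}\ge\frac12\min(v,1)$ and $\min(vv',1)\ge\min(v,1)\min(v',1)$ for $v,v'\ge0$,
\[
1-\varphi_1\ge c\min\{(r^2+h^2)/N,\,1\}.
\]
Let $N\ge8$. On the region $r^2+h^2\le N$ this gives $\Pi_N\le e^{-c(r^2+h^2)/4}$, which together with (\ref{eq:BN}) provides an integrable bound. Outside that region $\Pi_N\le e^{-cN/4}$. Also $\iint B_N^2\,r\,dh\,dr\le CN^{3/2}$, as one sees by returning to $(t,y)$ and applying (\ref{eq:id}) to four objects. The outer region is therefore exponentially small. It follows that
\[
N^{2q}D_{1,2}\to\frac{2}{\sqrt\pi\,(q!)^2}\int_0^\infty\!\!\int_{-\infty}^\infty B(r,h)^2e^{-r^2-h^2}r\,dh\,dr
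=\frac{(2q)!\,d_{2q+1}^2+2q^2(2q-1)!\,d_{2q}^2}{(q!)^2},
\]
which equals $c_q$. \hfill$\Box$

\section{Proof of Theorem \ref{th:thr}}

The theorem follows from three lemmas. Let $s_i=1$ in cluster 1 and $s_i=-1$ in cluster 2. Put $\bu=\bs/\sqrt N$, and let $\bv\in\mathbb R^{N+1}$ be $\bu$ with a zero appended. We identify a partition into two groups with a nonconstant sign vector $\bgamma$. The constant $C$ depends only on $F_1$ and $F_2$. Since $q\ge1$ and $\rho>0$, we may assume that $P\ge N^3$.

A standardized column $\bz$ sums to zero. Hence $\bM=P^{-1}\sum_p\bM_p$, where the $\bM_p$ are independent and have the form
\[
\bM_p=\Big[\,\bz\bz\trans-\tfrac N{N-1}\,\mathrm{diag}(z_1^2,\ldots,z_N^2)\ ,\ (z_1^2,\ldots,z_N^2)\trans\Big].
\]
Let $\bW_p=\bM_p-\Ex\bM_p$ and $\bW=\bM-\Ex\bM$.

\begin{lemma}\label{le:one}
We have $\|\bW_p\|\op\le8N$, and $\Ex(\bw\trans\bW_p\bw')^2\le C$ for all unit vectors $\bw,\bw'$. The vector $\by=(\bW_1+\bW_2)\bv/\sqrt2$ satisfies $\Ex\|\by\|_\infty^3\le CN$, and every entry of $\Ex\by\by\trans-{\bf I}$ is at most $CN^{-1/2}$ in absolute value.
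\end{lemma}

\noindent\textbf{Proof.}
As $\|\bz\|_2^2\le N$, we have $\|\bM_p\|\op\le4N$, which gives the first bound. Put $\hat\sigma^2=S^2/N$, so that $\bx-\bar x\one=\hat\sigma\bz$. We have $\Ex x_i=0$ and $\sum_i\Ex x_i^2=N$. By the Marcinkiewicz--Zygmund inequality, $\sqrt N\bar x$, $\sqrt N(\hat\sigma^2-1)$ and $\bw\trans\bx$ are bounded in every $L^k$, uniformly in $N$ and in unit vectors $\bw$. The same is true of $\bw\trans\bz$, because
\[
\|\bz-\bx\|_2\le\sqrt N|\hat\sigma^2-1|+\sqrt N|\bar x|.
\]
The first $N$ columns of $\bM_p$ contribute to $\bw\trans\bM_p\bw'$ a product of two such linear forms, minus $\frac N{N-1}\sum_iw_iw_i'z_i^2$. Both terms are bounded in $L^2$, since $\sum_i|w_iw_i'|\le1$. For the last column, the identity
\[
z_i^2-x_i^2=(1-\hat\sigma^2)z_i^2-\bar x(2x_i-\bar x)
\]
gives $\Ex\sum_i(z_i^2-x_i^2)^2\le C$. The $x_i$ are independent, so $\mathrm{var}(\sum_iw_iz_i^2)\le C$. This proves the second bound.

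Since $\bu\trans\one=0$,
\[
(\bM_p\bv)_i=(x_i-\bar x)\,\bu\trans\bx+(1-\hat\sigma^2)\,z_i\,\bu\trans\bz-\tfrac N{N-1}u_iz_i^2 .
\]
This is bounded in $L^3$, so $\Ex\|\by\|_\infty^3\le\sum_i\Ex|y_i|^3\le CN$. It is also within $CN^{-1/2}$ in $L^2$ of the centered variable $U_i=x_i\sum_{j\ne i}u_jx_j$. Directly, $\Ex U_i^2=\Ex x_i^2+O(1/N)$, and $\Ex U_iU_j=u_iu_j\,\Ex x_i^2\,\Ex x_j^2=O(1/N)$ for $i\ne j$. The last claim follows because $\Ex x_{i,1}^2+\Ex x_{i,2}^2=2$ in the crossed design. \hfill$\Box$

\begin{lemma}\label{le:noise}
Let $\zeta_i=\sqrt P\,s_i(\bW\bv)_i$. Then
\[
\Ex\|\bW\|\op\le C\sqrt{\frac NP},\qquad
\Ex\|\bW\bW\trans\bu\|_\infty\le\frac{C\sqrt{N\log N}}P,\qquad
\min_i\zeta_i=-\sqrt{2\log N}+O_p(1).
\]
\end{lemma}

\noindent\textbf{Proof.}
The first two bounds use nets, decoupling and Bernstein's inequality \cite{versh}, the last in the following form. If each of $T_1,\ldots,T_m$ has variance at most $V$ and is a sum of independent centered terms bounded by $B$, then
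\begin{equation}\label{eq:bern}
\Ex\max_j|T_j|\le C\{\sqrt{V\log(2m)}+B\log(2m)\}.
\end{equation}
The norm $\|\bW\|\op$ is at most twice the maximum of $|\bw\trans\bW\bw'|$ over $1/4$-nets of the two unit spheres, which can be chosen with at most $9^{2N+1}$ pairs in all. By Lemma \ref{le:one} and (\ref{eq:bern}), $P\,\Ex\|\bW\|\op\le C(\sqrt{PN}+N^2)\le C\sqrt{PN}$.

For the second bound, split $P^2\bW\bW\trans\bu=\sum_{p,p'}\bW_p\bW_{p'}\trans\bu$ according to whether $p=p'$. Lemma \ref{le:one} gives $\|\Ex\bW_p\bW_p\trans\|\op\le CN$. By exchangeability, the vector $\Ex\bW_p\bW_p\trans\bu$ is constant on each cluster, so its entries are at most $C\sqrt N$ in absolute value. Bounding the fluctuation about the mean in the Euclidean norm, we obtain
\[
\Ex\Big\|\sum_p\bW_p\bW_p\trans\bu\Big\|_\infty\le CP\sqrt N+\sqrt P\,(8N)^2\le CP\sqrt N .
\]
The sum over $p\ne p'$ is four times the average, over all subsets $I$ of $\{1,\ldots,P\}$, of $\sum_{p\in I}\bW_p{\bf a}_I$, where ${\bf a}_I=\sum_{p\notin I}\bW_p\trans\bu$. The vector ${\bf a}_I$ is independent of $(\bW_p)_{p\in I}$, and $\Ex\|{\bf a}_I\|_2^2\le CNP$. Applying (\ref{eq:bern}) conditionally on ${\bf a}_I$ gives
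\[
\Ex\Big\|\sum_{p\in I}\bW_p{\bf a}_I\Big\|_\infty\le C\sqrt{NP}\,(\sqrt{P\log N}+N\log N)\le CP\sqrt{N\log N}.
\]

For the third claim we apply Lindeberg's method to a smooth maximum, as in \cite{chat}. Let $\beta=\log N$ and $f({\bf a})=\beta^{-1}\log\sum_ie^{-\beta a_i}$, so that $0\le f({\bf a})+\min_ia_i\le1$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Put $\psi=\chi(f-\sqrt{2\log N})$. The absolute values of the second partial derivatives of $\psi$ sum to at most $C\beta$, and those of the third to at most $C\beta^2$.

The vector ${\bm\zeta}$ is $(P/2)^{-1/2}$ times a sum of $P/2$ independent copies of $(s_iy_i)_{i\le N}$. Replace these copies one at a time by standard normal vectors. Taylor's theorem and Lemma \ref{le:one} show that, for a standard normal vector ${\bm\zeta}'$,
\[
|\Ex\psi({\bm\zeta})-\Ex\psi({\bm\zeta}')|\le C(\beta N^{-1/2}+\beta^2NP^{-1/2})\to0 .
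\]
Since $\min_i\zeta_i'+\sqrt{2\log N}\to0$ in probability, $\Ex\psi({\bm\zeta}')\to1$. Hence $|\min_i\zeta_i+\sqrt{2\log N}|\le4$ with probability tending to one. \hfill$\Box$

\begin{lemma}\label{le:det}
Let $\bA$ be positive semidefinite, with $\bA\one={\bf 0}$ and $\kappa=\|\bA-\bu\bu\trans\|\op\le1/8$. Put $J(\bgamma)=\bgamma\trans\bA\bgamma/\|\bH\bgamma\|_2^2$, $b_i=s_i(\bA\bs)_i$ and $b=\min_ib_i$.
\begin{enumerate}
\item[(i)] If $b>9\sqrt\kappa$, then $\pm\bs$ are the only maximizers of $J$. Starting from the signs of a leading eigenvector of $\bA$, the update $\bgamma\leftarrow\mathrm{sign}(\bA\bgamma)$ gives $\pm\bs$ after $\lceil\log_2N\rceil$ steps.
\item[(ii)] If $b<0$, then changing one sign of $\bs$ increases $J$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $\bgamma$ differ from $\bs$ on a set $T$ of size $k$. Let $\bs_T$ equal $\bs$ on $T$ and zero elsewhere, so that $\bgamma=\bs-2\bs_T$ and
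\begin{equation}\label{eq:flip}
\bgamma\trans\bA\bgamma=NJ(\bs)-4\sum_{i\in T}b_i+4\,\bs_T\trans\bA\bs_T .
\end{equation}
Part (ii) follows by taking $T=\{i\}$ with $b_i<0$, because $\|\bH\bgamma\|_2^2\le N$.

For (i), note that any unit vector $\bw$ with $\bw\trans\bA\bw\ge\bu\trans\bA\bu$ satisfies
\begin{equation}\label{eq:close}
1-(\bu\trans\bw)^2\le2\kappa .
\end{equation}
Suppose $\bgamma\ne\pm\bs$ and $J(\bgamma)\ge J(\bs)$. Replacing $\bgamma$ by $-\bgamma$ if necessary, assume $1\le k\le N/2$. For $\bw=\bH\bgamma/\|\bH\bgamma\|_2$, the quantity $N\{1-(\bu\trans\bw)^2\}$ is the sum of squares of $\bs$ within the groups of $\bgamma$. A group containing $k_1$ plus signs and $k_2$ minus signs contributes $4k_1k_2/(k_1+k_2)\ge2\min(k_1,k_2)$. Since $k\le N/2$, the minima for the two groups add up to $k$. So (\ref{eq:close}) gives $k\le\kappa N$. Therefore $\bs_T\trans\bA\bs_T\le k^2/N+\kappa k\le2\kappa k$. Using $J(\bs)\le2$, we also have
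\[
\bgamma\trans\bA\bgamma\ge J(\bs)\|\bH\bgamma\|_2^2\ge J(\bs)(N-4k^2/N)\ge NJ(\bs)-8\kappa k .
\]
Substitution into (\ref{eq:flip}) gives $b\le4\kappa$, a contradiction.

Now let $\bw$ be a leading unit eigenvector, and assume by symmetry that $\bu\trans\bw\ge0$. By (\ref{eq:close}), at most $N\|\bw-\bu\|_2^2\le4\kappa N$ of its signs are wrong. Suppose $\bgamma$ has $k\le4\kappa N$ wrong signs. Then $\|\bA\bs_T\|_2\le k/\sqrt N+\kappa\sqrt k\le3\sqrt{\kappa k}$. After an update, sign $i$ can be wrong only if $|(\bA\bs_T)_i|\ge b/2$. At most $36\kappa k/b^2\le k/2$ coordinates have this property. Each update thus halves the number of errors. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:thr}.}
By the symmetry of the crossed design, $\theta_{1,1}=\theta_{2,2}$, $\theta_1=\theta_2$ and $\Delta_{1,2}=D_{1,2}$. Put $\lambda=ND_{1,2}/4$ and $\bar\theta=(\theta_{1,1}+\theta_{1,2})/2$. Then $\Ex m_{i,j}=\bar\theta+\lambda u_iu_j$ for distinct $i,j\le N$, and $\Ex m_{i,i}=\bar\theta-\lambda/\{N(N-1)\}$. Therefore
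\[
\frac{\bH\bM}\lambda=\bu\bv\trans+{\bf V},\qquad{\bf V}=\frac{\bH\bW}\lambda-\frac{[\,\bH,{\bf 0}\,]}{N-1}.
\]
Let $\bA=\bH\bM\bM\trans\bH/\lambda^2$. The analysis of variance decomposition gives
\[
\RSS(\bM,\bgamma)=\lambda^2\{\mathrm{tr}\,\bA-J(\bgamma)\}.
\]
By Theorem \ref{th:gap},
\[
\rho_N:=\frac{P\lambda^2}{2N\log N}=\frac{PND_{1,2}^2}{32\log N}\to\rho .
\]
Lemma \ref{le:noise} gives $\|\bW\|\op/\lambda=O_p\{(\rho_N\log N)^{-1/2}\}$. Hence $\|{\bf V}\|\op$ and $\kappa$ tend to zero in probability.

It remains to find the limit of $b$. We have $b_i=\sqrt N s_i(\bA\bu)_i$ and
\[
\bA\bu=(1+\bu\trans{\bf V}\bv)\,\bu+{\bf V}\bv+{\bf V}{\bf V}\trans\bu .
\]
Dropping the second term of ${\bf V}$ changes the $b_i$ by $O_p(N^{-1/2})$, uniformly in $i$. Next, $\bH\bu=\bu$, and $\sqrt N\|\bH{\bf a}-{\bf a}\|_\infty\le\|{\bf a}\|_2$ for every vector ${\bf a}$. So $\bH$ may be removed at a cost of $o_p(1)$. Uniformly in $i$,
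\[
b_i=1+\frac{\zeta_i}{\sqrt{2\rho_N\log N}}+\frac{\sqrt N\,s_i(\bW\bW\trans\bu)_i}{\lambda^2}+o_p(1).
\]
By Lemma \ref{le:noise}, the third term is uniformly $O_p\{1/(\rho_N\sqrt{\log N})\}$, and $b\to1-\rho^{-1/2}$ in probability. This limit is positive if $\rho>1$ and negative if $\rho<1$. Lemma \ref{le:det} now gives both parts of the theorem. \hfill$\Box$

\end{document}
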